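# Limits of Poisson QMLE monitoring in general integer-valued time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diop and Kengne (2020) monitor a stationary ergodic count series by comparing the Poisson quasi-maximum likelihood estimator on recent windows with the estimator on $m$ historical observations. They state an asymptotic level and a detection delay of order $m^{1/2+\varepsilon}$. We call a parameter degenerate if some bounded process of the model carries no information in one parameter direction. Under Lipschitz and identifiability conditions, we construct at every such parameter a process that satisfies their assumptions and whose false alarm probability tends to one for every bounded boundary. If the shortest window grows faster than $\log m$, every boundary that avoids such false alarms has a delay linear in $m$ for some small early changes. For identifiable INGARCH models with positive coefficients and a bounded boundary, the closed-end statistic has a limit law for all admissible processes exactly when the stationary mean is not an integer. In that case, with $p>3$ moments, another boundary achieves the delay $m^{1/p+\varepsilon}$.

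## 1 Introduction

Let $\Theta$ be a compact convex subset of $\mathbb R^d$, and let $(f_\theta)_{\theta\in\Theta}$ be a known family of positive functions of a sequence of counts. We work with the semiparametric class of Diop and Kengne (2020).

**Class $\mathcal{OD}_{\mathcal T}(f_\theta)$.** This class consists of the $\mathbb N_0$-valued processes $(Y_t)_{t\in\mathbb Z}$, with natural filtration $(\mathcal F_t)$, such that
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots)\qquad\text{for all }t\in\mathcal T.\tag{1.1}$$

Their sequential procedure computes the Poisson quasi-maximum likelihood estimator (PQMLE) on recent windows and compares it with the estimator on the historical sample $Y_1,\dots,Y_m$. To shorten the delay, the windows leave out almost all of the historical sample. Their Theorem 4.1 states a limit for the false alarm probability, and their Theorem 4.3 gives a delay $O_P(m^{1/2+\varepsilon})$. Both assume stationarity and ergodicity, but no mixing rate. We ask which delays this detector can achieve when its boundary is arbitrary.

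The detector comes from Bardet and Kengne (2014), and Kengne and Ngongo (2020) use it for counts with a specified conditional law. Related schemes use residuals or estimating functions (Fremdt, 2015; Kirch and Weber, 2018). Delays much shorter than $\sqrt m$ are known for detectors based on partial sums (Yu et al., 2023; Kutta and Dörnemann, 2025; Bastian and Kutta, 2025). Logarithmic lower bounds follow from a change of measure (Yu et al., 2023; Saha and Ramdas, 2026).

A nonlinear estimator raises a further difficulty, since it must be linearized uniformly over all windows. Gösmann et al. (2021, Assumption 2.5) assume such a linearization, and Dette and Gösmann (2020) verify it for particular functionals. It has long been known that ergodicity does not control moving averages (Akcoglu and del Junco, 1975). Equation (1.1) is a strong additional constraint, however, and whether it suffices turns out to depend on the parameter.

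Under the Lipschitz and identifiability conditions of Section 2, we prove the following.

- **(i)** At a *degenerate* parameter (Section 3), Theorem 4.1 of Diop and Kengne fails: the false alarm probability can tend to one. If the shortest window grows faster than $\log m$, every boundary that prevents this has a delay of order at least $m$ for some fixed changes. In some three-parameter models every interior parameter is degenerate.
- **(ii)** Consider closed-end monitoring of INGARCH models with positive coefficients and $p>3$ moments. If the stationary mean is not an integer, a limit law holds with no mixing assumption, and the delay can be reduced to $m^{1/p+\varepsilon}$. If the mean is an integer, the parameter is degenerate. The limit law then holds under a strong mixing rate $j^{-\nu}$ with $\nu>1$, and can fail for every $\nu<1$.

The obstruction can be seen in the model $f_\theta(y)=\omega+\phi y_1$ at $\omega=\phi=1/2$. Equation (1.1) allows the series to remain at the value 1 for a long time. A window spent there determines only $\omega+\phi$, so two further observations can move the estimator by a fixed amount. The detector nevertheless weights this window by its full length. When the mean is not an integer, a count cannot equal its mean, and this forces information to accumulate.

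Section 2 gives the assumptions and the monitoring rules. Section 3 contains the lower bounds, and Section 4 treats INGARCH models. Section 5 gives concluding remarks, and Section 6 contains the proofs.

## 2 Assumptions and monitoring rules

We write $\partial$ for differentiation in $\theta$, and $\|g\|_\Theta=\sup_\Theta\|g(\theta)\|$. A *window* is a set $T_{\ell,k}=\{\ell,\dots,k\}$. The abbreviation w.h.p. means "with probability tending to one as $m\to\infty$". The next two assumptions hold throughout.

**Assumption A.** We have $f_\theta\ge\underline c>0$, the map $\theta\mapsto f_\theta(y)$ is twice continuously differentiable, and
$$\|\partial^if_\theta(y)-\partial^if_\theta(y')\|_\Theta\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-y_k'|,\qquad i=0,1,2.$$
Here $\bar\alpha:=\sum_k\alpha^{(0)}_k<1$, $\sum_k\alpha_k^{(2)}<\infty$, and $\alpha_k:=\alpha_k^{(0)}+\alpha_k^{(1)}=O(k^{-\gamma})$ for some $\gamma>2$.

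These are the conditions of Diop and Kengne, with $\gamma>2$ in place of $\gamma>3/2$.

**Assumption I.** There is an integer $K$ such that the finitely supported sequences $y$ bounded by $K$ identify the parameter. That is, $f_\theta(y)=f_{\theta'}(y)$ for all such $y$ implies $\theta=\theta'$, and $e'\partial f_\theta(y)=0$ for all such $y$ implies $e=0$.

Since $\bar\alpha<1$, we may enlarge $K$ so that $f_\theta\le K-1$ on sequences bounded by $K$.

Put $\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\dots)$ and
$$\ell_t(\theta)=Y_t\log\lambda_t(\theta)-\lambda_t(\theta),\qquad L(W,\theta)=\sum_{t\in W}\ell_t(\theta).$$
A hat on these quantities means that $Y_0,Y_{-1},\dots$ are replaced by zeros. The PQMLE $\widehat\theta(W)$ maximizes $\widehat L(W,\cdot)$ over $\Theta$. Our results hold for every choice of maximizer.

Fix $p>3$. A process is **regular for** an interior point $\theta^*$ if it is a stationary ergodic member of $\mathcal{OD}_{\mathbb Z}(f_{\theta^*})$, has $\mathbb EY_0^p<\infty$, and satisfies the following conditions, numbered as in Diop and Kengne.

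- **(A0)** $\lambda_0(\theta)=\lambda_0(\theta')$ a.s. implies $\theta=\theta'$.
- **(A3)** The matrices $I=\mathbb E[\partial\ell_0\,\partial\ell_0']$ and $J=\mathbb E[\partial\lambda_0\,\partial\lambda_0'/\lambda_0]$, taken at $\theta^*$, exist and are nonsingular.
- **(A4)** $e'\partial\lambda_0(\theta^*)=0$ a.s. implies $e=0$.
- **(A5)** The supremum of $\|\partial^2\ell_0\|$ over some neighbourhood of $\theta^*$ is integrable.

Their conditions (A2) and (A6) require the effect of the initial values, multiplied by $Y_t$, to be $O(t^{-h})$ for some $h>1/2$. This is automatic here, because that effect is $O(1/t)$ when $\gamma>2$, and $Y_t=o(t^{1/3})$ a.s. A regular process therefore satisfies all the assumptions of their Theorem 4.1.

Let $\widehat A_m=\widehat I^{-1/2}\widehat J$, where $\widehat I$ and $\widehat J$ are the plug-in estimators on $T_{1,m}$. For a regular process (Ahmad and Francq, 2016; Diop and Kengne, 2020, Section 2),
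$$\widehat\theta(T_{1,m})-\theta^*=O_P(m^{-1/2}),\qquad \widehat A_m\to A:=I^{-1/2}J\quad\text{a.s.}\tag{2.1}$$

Fix $1<T<\infty$ and put $n=[Tm]+1$. Let $v_m\to\infty$ be integers with $v_m=o(\sqrt m)$. The detector is
$$\widehat D_{k,\ell}=\sqrt m\,\frac{k-\ell}{k}\,\big\|\widehat A_m\big(\widehat\theta(T_{\ell,k})-\widehat\theta(T_{1,m})\big)\big\|,\qquad \ell\in\Pi_{m,k}=\{m-v_m,\dots,k-v_m\}.$$
A **rule** is specified by $(v_m)$ and arbitrary numbers $b_m(N)\in[0,\infty]$. It stops at
$$\tau(m)=\inf\{m<k\le n:\ \widehat D_{k,\ell}>b_m(k-\ell)\text{ for some }\ell\in\Pi_{m,k}\},\tag{2.2}$$
where $\inf\emptyset=\infty$. Diop and Kengne take $b_m(N)=b(N/m)$. Their Assumption $\mathbf B_*$ requires $b:(0,\infty)\to(0,\infty)$ to be continuous, non-increasing and bounded away from zero.

A rule is **valid at** $\theta_1^*$ if $\limsup_m\mathbb P(\tau(m)<\infty)<1$ for every process regular for $\theta_1^*$. This is weaker than having any prescribed asymptotic level, and it requires no uniformity over processes.

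Let $k^*=[T^*m]$ with $1<T^*<T$. A **change** from $\theta_1^*$ to $\theta_2^*\ne\theta_1^*$ is a sequence of processes, indexed by $m$, with the following properties:

- up to time $k^*$ it coincides with a process regular for $\theta_1^*$;
- for $t>k^*$ it satisfies (1.1) with $\theta_2^*$, and $\sup_{m,t}\mathbb EY_t^p<\infty$;
- from time $k^*+O_P(1)$ on, it coincides with a process regular for $\theta_2^*$.

The laws of the two regular processes do not depend on $m$. In the **binomial change**, the conditional law of $Y_t$ is binomial with $K$ trials and the prescribed mean. Section 6.1 shows that it meets the definition.

## 3 Lower bounds at a degenerate parameter

We call an interior point $\theta_1^*$ **degenerate** if there exist a bounded stationary ergodic process $X\in\mathcal{OD}_{\mathbb Z}(f_{\theta_1^*})$ and a continuous nonvanishing vector field $e(\theta)$ near $\theta_1^*$ such that
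$$e(\theta)'\,\partial f_\theta(X_{-1},X_{-2},\dots)=0\quad\text{a.s., for all }\theta\text{ near }\theta_1^*.\tag{3.1}$$
The process $X$ violates (A4), so it is not regular. We show that a regular process can nevertheless imitate it for long periods.

**Example 1.** Suppose that $d\ge2$, that $f_{\theta_1^*}(\mu,\mu,\dots)=\mu$ for an integer $\mu$, and that $\partial f_{\theta_1^*}(\mu,\mu,\dots)\ne0$. Take $X\equiv\mu$, and choose $e(\theta)$ orthogonal to $\partial f_\theta(\mu,\mu,\dots)$.

**Example 2.** Suppose that $d\ge3$ and that $f_\theta(y)=\theta'g(y_1)$ is non-decreasing in $y_1$. The threshold model
$$f_\theta(y)=\omega+\phi\min(y_1,R)+\phi'(y_1-R)^+$$
with positive coefficients and known $R\ge1$ is of this form. Then *every* interior parameter is degenerate.

To see this, write $f=f_{\theta_1^*}$ and let $j$ be the largest integer with $f(j)\ge j$. Then $j\le f(j)\le f(j+1)<j+1$. Let $X$ be the stationary Markov chain on $\{j,j+1\}$ that moves from $x$ to $j+1$ with probability $f(x)-j$. Choose $e$ orthogonal to $g(j)$ and $g(j+1)$.

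**Theorem 3.1.** *Let $\theta_1^*$ be degenerate. There is $r>0$ with the following property. Let $N_m$ be integers, defined for infinitely many $m$, with $N_m\to\infty$ and $N_m=o(m)$. Then some process regular for $\theta_1^*$, with all moments finite, satisfies*
$$\limsup_{m}\ \mathbb P\Big(\|\widehat\theta(T_{\ell,k})-\theta_1^*\|>r\ \text{ for some }T_{\ell,k}\subset T_{m+1,n}\text{ with }k-\ell=N_m\Big)=1.$$
*If $N_m=O(m^\rho)$ for some $\rho<1$, the upper limit can be replaced by a limit.*

**Corollary 3.2.** *Let $\theta_1^*$ be degenerate. For every rule valid at $\theta_1^*$ there is $\varepsilon_0>0$ such that, for large $m$,*
$$b_m(N)\ge\varepsilon_0N/\sqrt m\qquad\text{whenever }v_m\le N\le\varepsilon_0m.\tag{3.2}$$
*In particular, no boundary $b(N/m)$ satisfying $\mathbf B_*$ is valid at $\theta_1^*$. Moreover, there is a regular process, with all moments finite, for which $\mathbb P(\tau(m)<\infty)\to1$ for every bounded $b$.*

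This contradicts Theorem 4.1 and Corollary 4.2 of Diop and Kengne. It also does so in the open-end case, since a longer horizon can only add alarms. The step that fails is the use of the rate $O_P((k-\ell)^{-1/2})$ simultaneously for all windows, in their Lemma 7.3 and in the proof that follows it.

By (3.2), a valid rule must ignore deviations of the estimator below a fixed size on every window of length at most $\varepsilon_0m$. This gives a lower bound on the delay.

**Theorem 3.3.** *Let $\theta_1^*$ be degenerate. Consider a rule that is valid at $\theta_1^*$ and has $v_m/\log m\to\infty$. There is $\varepsilon>0$ such that, whenever $0<\|\theta_2^*-\theta_1^*\|<\varepsilon$ and $1<T^*<1+\varepsilon$, the binomial change satisfies*
$$\mathbb P\big(\tau(m)\le k^*+\varepsilon m\big)\longrightarrow0.$$

The size of the change is fixed as $m$ grows. Thus no such rule has delay $o_P(m)$ for all changes. The condition on $v_m$ covers the choice $[(\log m)^\delta]$, $2\le\delta\le5/2$, in the simulations of Diop and Kengne.

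## 4 Sequential change-point detection in INGARCH models

Consider the model
$$\lambda_t(\theta)=\omega+\sum_{i=1}^{d_\phi}\phi_iY_{t-i}+\sum_{j=1}^{d_\beta}\beta_j\lambda_{t-j}(\theta)=a_0(\theta)+\sum_{k\ge1}a_k(\theta)Y_{t-k},\tag{4.1}$$
with $d_\phi\ge1$ and $d_\beta\ge0$. On $\Theta$, all coordinates of $\theta=(\omega,\phi,\beta)$ are positive and $\sum\phi_i+\sum\beta_j<1$.

Assumption A reduces to $\sum_{k\ge1}\sup_\Theta a_k<1$. Assumption I says that $\theta\mapsto(a_k(\theta))_{k\ge0}$ is injective with injective derivative. This is automatic for $d_\beta=0$ and for $d_\phi=d_\beta=1$.

The stationary mean is
$$\mu(\theta)=\frac{\omega}{1-\sum\phi_i-\sum\beta_j}.$$
If $\mu=\mu(\theta_1^*)$ is an integer, then $\theta_1^*$ is degenerate, with $X\equiv\mu$ and $e=(\mu,-1,0,\dots,0)'$.

**Theorem 4.1.** *In model (4.1), let $\theta_1^*$ be interior, let $b$ satisfy $\mathbf B_*$, and put*
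$$\widehat V_m=\max_{m<k\le n}\ \max_{\ell\in\Pi_{m,k}}\frac{\widehat D_{k,\ell}}{b((k-\ell)/m)}.$$

*(i) Let $Y$ be regular for $\theta_1^*$. Suppose that either $\mu(\theta_1^*)\notin\mathbb N$, or $Y$ is strongly mixing with coefficients $O(j^{-\nu})$ for some $\nu>1$. Then*
$$\widehat V_m\xrightarrow{\ \mathcal D\ }\sup_{1\le s<t\le T}\frac{\|B_d(t)-B_d(s)-(t-s)B_d(1)\|}{t\,b(t-s)},\tag{4.2}$$
*where $B_d$ is a standard Brownian motion in $\mathbb R^d$.*

*(ii) Let $\mu(\theta_1^*)\in\mathbb N$ and $0<\nu<1$. There is a regular process, with all moments finite and strong mixing coefficients $O(j^{-\nu})$, such that $\widehat V_m\to\infty$ in probability for every bounded $b$.*

The limit (4.2) is a Page-type functional, as in Fremdt (2015). It differs from the limit stated by Diop and Kengne. Their proof replaces $B_d(t)-B_d(s)$ by $B_d(t-s)$, which does not preserve the joint law.

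**Theorem 4.2.** *In model (4.1), let $\theta_1^*$ be interior.*

*(i) Let $\mu(\theta_1^*)\notin\mathbb N$, $1/p<\rho<1$ and $N_m=\lceil m^\rho\rceil\ge v_m$. Take $b_m(N_m)=N_m/(\sqrt m\log m)$, and $b_m(N)=\infty$ for all other $N$. Then $\mathbb P(\tau(m)<\infty)\to0$ for every process regular for $\theta_1^*$. For every change from $\theta_1^*$,*
$$\mathbb P\big(k^*<\tau(m)\le k^*+N_m+1\big)\to1.$$

*(ii) Let $\mu(\theta_1^*)\in\mathbb N$, and consider a rule valid at $\theta_1^*$ with $v_m/\log m\to\infty$. There is $\varepsilon>0$ such that, for $0<\|\theta_2^*-\theta_1^*\|<\varepsilon$, every $T^*\in(1,T)$ and every $d_m=o(\sqrt m)$, the binomial change satisfies*
$$\liminf_m\mathbb P\big(\tau(m)>k^*+d_m\big)>0.$$

*(iii) Let $d_\beta=0$, $\alpha\in(0,1)$ and $0<\varepsilon<T-1$. Take $b_m(N)=c_\alpha$ for $N\ge\varepsilon m$, and $b_m(N)=\infty$ otherwise. If $c_\alpha$ is large enough, depending only on $(\alpha,d,T)$, then $\limsup_m\mathbb P(\tau(m)<\infty)\le\alpha$ for every regular process. Moreover, $(\tau(m)-k^*)^+=O_P(\sqrt m)$ for every change with $T^*>1+\varepsilon$.*

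At a non-integer mean, the exponent $1/2$ can thus be lowered to any $\rho>1/p$. At an integer mean, valid rules with $v_m/\log m\to\infty$ need linear time for small early changes, by Theorem 3.3. They cannot beat $\sqrt m$ for small changes at any $T^*$. In INARCH models, the order $\sqrt m$ is attained once $T^*$ is bounded away from 1.

## 5 Concluding remarks

Conditions (A0) and (A4) ensure that the observed process is informative in the long run. Monitoring on short windows needs it to be informative on every window, and this depends on which other processes the class contains. For INGARCH models, the deciding question is whether the class contains a constant process.

The lower bounds concern rules of the form (2.2), not all stopping times. The counterexamples use the freedom of the conditional law, so they say nothing against fully parametric models. They also do not contradict the retrospective results of Diop and Kengne. We have not addressed the optimality of the exponent $1/p$, the borderline rate $\nu=1$, or an open-end version of (4.2).

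## 6 Proofs of the main results

The letters $C$ and $c$ denote positive constants that may change from line to line. From $\log z\le2(\sqrt z-1)$ we get, for $x,x'>0$,
$$y\log(x/x')-(x-x')\le(y-x')\log(x/x')-(\sqrt x-\sqrt{x'})^2.\tag{6.1}$$

### 6.1 Results for degenerate parameters

We construct the processes by monotone coupling, a standard device for count models (see Aknouche and Francq, 2021).

**Lemma 6.1.** *Let $(\Psi_t)$ be a stationary ergodic sequence of random non-decreasing $\mathbb N_0$-valued functions, adapted to a filtration $(\mathcal G_t)$. Assume that $\mathbb E(\Psi_t(x)\mid\mathcal G_{t-1})=x$ for $\mathcal G_{t-1}$-measurable $x$. Put $\mathcal G=\bigcap_t\mathcal G_t$.*

*(i) The recursion $Y_t=\Psi_t(f_\theta(Y_{t-1},Y_{t-2},\dots))$ has an adapted stationary ergodic solution in $\mathcal{OD}_{\mathbb Z}(f_\theta)$, with $\mathbb E(Y_t\mid\mathcal G)\le C$.*

*(ii) Suppose that two adapted sequences obey the recursion for $t_0\le t<t_1$, and that $\mathbb E(|Y_t-Y_t'|\mid\mathcal G)\le C_0$ for $t<t_0$. Then $\mathbb E(|Y_t-Y'_t|\mid\mathcal G)\le u_{t-t_0}$ for $t<t_1$, where*
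$$u_j=C_0\quad(j<0),\qquad u_j=\sum_k\alpha_k^{(0)}u_{j-k}\quad(j\ge0).$$
*The sequence $(u_j)_{j\ge0}$ is summable. It decays geometrically if $(\alpha_k^{(0)})$ does.*

**Proof.** Monotonicity gives $\mathbb E(|\Psi_t(x)-\Psi_t(x')|\mid\mathcal G_{t-1})=|x-x'|$. Hence the Picard iteration started from the zero sequence contracts in $L^1$ with factor $\bar\alpha$. Its limit solves the recursion and is a shift-equivariant function of $(\Psi_t)$. Every iterate has conditional mean given $\mathcal G$ at most $f_\theta(0)/(1-\bar\alpha)$. This proves (i).

The bound in (ii) follows by induction. Summing the recursion for $u_j$ gives
$$(1-\bar\alpha)\sum_{j\ge0}u_j\le C_0\sum_kk\alpha_k^{(0)}<\infty.$$
Finally, if $\sum_k\alpha_k^{(0)}z^k\le1$ for some $z>1$, induction gives $u_j\le C_0z^{-j}$. $\square$

A solution with all moments finite is regular, for interior $\theta$, as soon as
$$\mathbb P\Big(Y_0=0,\ \sum_k\alpha_k|Y_{-k}-y_k|<\delta\Big)>0\tag{6.2}$$
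for every $\delta>0$ and every finitely supported $y$ bounded by $K$. Indeed, the integrability requirements follow from Assumption A. Conditions (A0) and (A4), and hence the invertibility of $J$, follow from (6.2) and Assumption I. So does the invertibility of $I$, because $\partial\ell_0=-\partial\lambda_0$ when $Y_0=0$.

For the binomial process, take $\Psi_t(x)=\#\{i\le K:U_{t,i}\le x/K\}$ with independent uniform variables $U_{t,i}$. Only arguments $x\in[\underline c,K-1]$ occur. Each value $0,\dots,K$ therefore has conditional probability at least some $\pi_0>0$, and (6.2) holds.

The binomial change switches the parameter in this recursion after time $k^*$. By Lemma 6.1(ii), and because the values are integers, it coincides with the stationary solution for $\theta_2^*$ from time $k^*+O_P(1)$ on.

#### 6.1.1 Proof of Theorem 3.1

*Step 1: the process.* Let $X\le\bar x$ be as in (3.1), and put $\xi_t=f_{\theta_1^*}(X_{t-1},X_{t-2},\dots)$. Take three i.i.d. sequences, independent of each other and of $X$:

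- $U_t$, uniform on $[0,1)$;
- $Z_t(\cdot)$, unit-rate Poisson processes;
- $\zeta_t\in\mathbb N_0$, with $\mathbb E\zeta_0<\infty$ and $\mathbb P(\zeta_0=0)>0$.

The law of $\zeta_0$ is chosen in Step 5. Define the set of quiet times $Q=\bigcup_s\{t:s-\zeta_s\le t<s\}$, and put
$$\Psi_t(x)=\begin{cases}\big\lfloor X_t\min(x/\xi_t,1)+(x-\xi_t)^++U_t\big\rfloor,&t\in Q,\\ Z_t(x),&t\notin Q.\end{cases}$$
Let $\mathcal G_t$ be generated by all the $\zeta_s$ and by $(X_i,U_i,Z_i)_{i\le t}$. The input is ergodic, being the product of an ergodic sequence and an i.i.d. one. Since $\mathbb E\lfloor z+U_t\rfloor=z$, Lemma 6.1 applies. Let $Y$ be the solution for $\theta_1^*$. Note that $\Psi_t(\xi_t)=X_t$ for $t\in Q$, so $X$ obeys the same recursion at quiet times.

*Step 2: regularity.* For $a\ge1$ and $\eta>0$, the conditional $L^a$ norm of $\Psi_t(x)$ is at most $(1+\eta)x+C_{a,\eta}$. Choose $\eta$ with $(1+\eta)\bar\alpha<1$. The Picard iterates are then bounded in $L^a$, so $Y$ has all moments.

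The event that $s,\dots,s+q\notin Q$ depends only on $(\zeta_i)_{i>s}$. It has positive probability, because $\mathbb P(\zeta_0=0)>0$ and $\sum_i\mathbb P(\zeta_0\ge i)<\infty$.

Condition on $-q,\dots,0\notin Q$. Since $\mathbb E(Y_t\mid\mathcal G)\le C$, for large $q$ we have $\sum_{k>q}\alpha_kY_{-k}<\delta$ with conditional probability at least $1/2$. The next $q+1$ observations are conditionally Poisson, so they take any prescribed values with positive probability. This gives (6.2).

*Step 3: a word that moves the estimator.* By Assumption I, $e(\theta_1^*)'\partial f_{\theta_1^*}(y)\ne0$ for some finitely supported $y$. Choose $q$ large and $r$ small. Then the ball $\mathcal B=\{\|\theta-\theta_1^*\|\le r\}$ lies in the interior of $\Theta$, (3.1) holds on $\mathcal B$, and
$$|e(\theta)'\partial f_\theta(y_1,\dots,y_q,x_1,x_2,\dots)|\ge c\qquad\text{for }\theta\in\mathcal B\text{ and all }x\text{ bounded by }\bar x.$$

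Append the word $(y_q,\dots,y_1,y_0)$ to any past bounded by $\bar x$. Over these $q+1$ positions, sum the directional scores
$$\Big(\frac{Y_t}{\lambda_t(\theta)}-1\Big)\,e(\theta)'\partial\lambda_t(\theta).\tag{6.3}$$
The first $q$ terms are bounded independently of $y_0$, while the absolute value of the last is at least $cy_0-C$. Fix $y_0$ so large that the sum has absolute value at least 2, for all such pasts and all $\theta\in\mathcal B$.

*Step 4: the word occurs after a long quiet period.* Write $N=N_m$ and $\pi_m=\mathbb P(\zeta_0\ge2N)$. Let $m\to\infty$ along a sequence on which $m\pi_m\to\infty$.

Let $\bar\lambda-1$ be the supremum of $f_{\theta_1^*}$ over sequences bounded by $\max(\bar x,y_0,\dots,y_q)$. Define
$$E_s=\big\{s+i\notin Q\ \text{ and }\ Z_{s+i}(\underline c)=Z_{s+i}(\bar\lambda)=y_{q-i}\ \text{ for }0\le i\le q\big\}.$$
These events form a stationary ergodic sequence, have positive probability, and do not depend on $m$. Call $s\in(m+2N,n-q]$ a *candidate* if $E_s$ occurs and $\zeta_s\ge2N$.

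The variables $\mathbf 1_{E_s}(\mathbf 1_{\{\zeta_s\ge2N\}}-\pi_m)$ are centred and orthogonal. This is because, for $s<s'$, the variable $\zeta_s$ is independent of $(E_s,E_{s'},\zeta_{s'})$. By the ergodic theorem, the number of candidates is therefore
$$\pi_m\sum_s\mathbf 1_{E_s}+O_P(\sqrt{m\pi_m})=(T-1)\,\mathbb P(E_0)\,m\pi_m\,(1+o_P(1)).\tag{6.4}$$

Put $\chi_i=|Y_i-X_i|+\bar x\mathbf 1_{\{i\le0\}}$, where the second term accounts for the initial values in $\widehat L$. Let
$$\Gamma_s=\sum_{t=s-N}^{s-1}\chi_t+\sum_{t=s-N}^{s+q}\ \sum_{i<\min(t,s)}\alpha_{t-i}\chi_i.$$
On $\{\zeta_s\ge2N\}$, Lemma 6.1(ii) with $t_0=s-2N$, $t_1=s$ and $C_0$ large gives
$$\mathbb E(\Gamma_s\mid\mathcal G)\le\sum_{j\ge N}\Big(u_j+\sum_k\alpha_ku_{j-k}\Big).$$
The right side is the tail of a convergent series, since $\sum_kk\alpha_k<\infty$. Fix $\eta\in(0,1)$. By Markov's inequality, the expected number of candidates with $\Gamma_s\ge\eta$ is $o(m\pi_m)$. By (6.4), w.h.p. some candidate has $\Gamma_s<\eta$.

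For this candidate, $Y_t=X_t$ for $s-N\le t<s$. By induction on $i\le q$, we have $\lambda_{s+i}(\theta_1^*)\in[\underline c,\bar\lambda]$, and hence $Y_{s+i}=y_{q-i}$.

Let $W=T_{s+q-N,s+q}$. Compare $e(\theta)'\partial\widehat L(W,\theta)$ with the sum of (6.3) over $W$ for the sequence that equals $X$ before time $s$ and then spells the word. By Assumption A, the two differ by at most $C\Gamma_s$, uniformly on $\mathcal B$. In the second sum, the terms before $s$ vanish by (3.1), and the remaining terms total at least 2 in absolute value.

Choose $\eta$ with $C\eta<1$. Then $\widehat L(W,\cdot)$ has no critical point in $\mathcal B$, and so no maximizer there.

*Step 5: the law of $\zeta_0$.* Suppose first that $N_m=O(m^\rho)$. Take
$$\mathbb P(\zeta_0\ge x)=(1+x)^{-1-\nu}\quad(x\in\mathbb N_0),\qquad\text{where }\nu>0\text{ and }\rho(1+\nu)<1.\tag{6.5}$$
Then $m\pi_m\to\infty$.

In general, choose $m_j$, $j\ge1$, with $N_{m_j}$ strictly increasing and $N_{m_j}/m_j\le4^{-j-1}$. Put $\mathbb P(\zeta_0=2N_{m_j})=2^j/m_j$, and place the remaining mass at zero. Then $\mathbb E\zeta_0\le1/2$ and $m_j\pi_{m_j}\ge2^j$. $\blacksquare$

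#### 6.1.2 Proof of Corollary 3.2

By (2.1), outside an event of vanishing probability, the window found in Theorem 3.1 has
$$\widehat D_{k,\ell}\ge cN_m/\sqrt m.\tag{6.6}$$
Suppose that (3.2) fails for every $\varepsilon_0$. Then, along a subsequence, there are $N_m\ge v_m$ with $N_m=o(m)$ and $b_m(N_m)=o(N_m/\sqrt m)$. Theorem 3.1 and (6.6) contradict validity.

A boundary $b(N/m)$ satisfying $\mathbf B_*$ violates (3.2) at $N=[\varepsilon_0m]$. For the last assertion, take $N_m=[m^{3/4}]$ in (6.6). $\blacksquare$

#### 6.1.3 Proof of Theorem 3.3

Fix $\eta>0$. We first show that, if $\theta_2^*$ is close enough to $\theta_1^*$, then for any $T^*$ the binomial change satisfies, w.h.p.,
$$\|\widehat\theta(W)-\theta_1^*\|<\eta\qquad\text{for all windows }W\subset[m/2,n]\text{ with }|W|\ge v_m.\tag{6.7}$$

Assumptions A and I and compactness provide $c_1>0$ and finitely many words over $\{0,\dots,K\}$, of a common length $q$, with the following property. For each $\theta$ with $\|\theta-\theta_1^*\|\ge\eta$, one of the words forces $|f_\theta-f_{\theta_1^*}|\ge c_1$ on every past that is bounded by $K$ and whose most recent values spell that word.

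Split $W$ into blocks of length $q+1$. Each block starts with a given word with conditional probability at least $\pi_0^q$. Since $v_m/\log m\to\infty$, Azuma's inequality and a union bound over at most $n^2$ windows show that, w.h.p., each word starts at least $c|W|$ blocks in every window. Hence
$$\sum_{t\in W}\Big(\widehat\lambda_t(\theta)^{1/2}-\widehat\lambda_t(\theta_1^*)^{1/2}\Big)^2\ge c_2|W|\qquad\text{whenever }\|\theta-\theta_1^*\|\ge\eta,$$
where $c_2>0$ does not depend on $\theta_2^*$.

Write $\lambda_t=\mathbb E(Y_t\mid\mathcal F_{t-1})$. The martingale differences $(Y_t-\lambda_t)\log(\widehat\lambda_t(\theta)/\widehat\lambda_t(\theta_1^*))$ are bounded and uniformly Lipschitz in $\theta$. The same union bound, applied on finite nets of $\Theta$, shows that their sum over $W$ is $o_P(|W|)$, uniformly in $W$ and $\theta$. Also,
$$|\lambda_t-\widehat\lambda_t(\theta_1^*)|\le C\|\theta_2^*-\theta_1^*\|+o(1)\qquad\text{for }t\ge m/2.$$
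By (6.1), uniformly in $W$ and in $\|\theta-\theta_1^*\|\ge\eta$,
$$\widehat L(W,\theta)-\widehat L(W,\theta_1^*)\le|W|\big(C\|\theta_2^*-\theta_1^*\|-c_2+o_P(1)\big).$$
This proves (6.7).

Now take $\varepsilon_0<T-1$ as in (3.2), and $\eta=\varepsilon_0/(2\|A\|)$, where $A$ is the matrix of the binomial process for $\theta_1^*$. By (2.1), (3.2) and (6.7),
$$\text{w.h.p., no window with }k-\ell\le\varepsilon_0m\text{ raises an alarm.}\tag{6.8}$$
Choose $\varepsilon<\varepsilon_0/3$ so small that (6.7) holds whenever $\|\theta_2^*-\theta_1^*\|<\varepsilon$. If $T^*<1+\varepsilon$ and $k\le k^*+\varepsilon m$, every available window has $k-\ell\le2\varepsilon m+v_m\le\varepsilon_0m$ for large $m$. The theorem follows from (6.8). $\blacksquare$

### 6.2 Results for INGARCH models

In this subsection $Y$ is either regular for $\theta_1^*$ or a change from $\theta_1^*$, and $\lambda_t=\mathbb E(Y_t\mid\mathcal F_{t-1})$. Fix $\rho\in(1/p,1)$. Let $\mathcal W_m$ be the set of windows in $T_{1,n}$ of length at least $m^\rho$. Choose $\rho'\in(1/p,\rho)$ and put
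$$H=m^{\rho'},\qquad G=(\log m)^4,\qquad\delta_m=m^{-(\rho-\rho')/3}.$$

For $k\ge1$, $a_k(\theta)$ is a polynomial of degree at most $k$ with non-negative coefficients. The coordinates of $\theta$ are bounded away from zero, so $\|\partial^ja_k\|\le C(1+k)^ja_k$ for $j\le3$. Moreover, $a_k\le C\varrho_0^k$ on $\Theta$ for some $\varrho_0<1$.

Fix $\varrho\in(\varrho_0,1)$ and set
$$R_t=\sum_{k\ge1}\varrho^kY_{t-k},\qquad h_t(\theta)=\log\lambda_t(\theta).$$
Then $\|\partial^j\lambda_t\|_\Theta\le C(1+R_t)$. The moment bound gives $\max_{1\le t\le2n}R_t\le H$ w.h.p.

Split the series for $\partial^j\lambda_t(\theta)$ at $k=C\log(2+R_t)$. The first part is at most $C\lambda_t(\theta)\log^j(2+R_t)$, and the remainder is bounded. Therefore
$$\|\partial^jh_t\|_\Theta\le C\log^3(2+R_t),\qquad0\le j\le3.\tag{6.9}$$

The total effect of the initial values is
$$\Xi:=\sum_{t\ge1}\big(\|\widehat\ell_t-\ell_t\|_\Theta+\|\partial\widehat\ell_t-\partial\ell_t\|_\Theta\big)=O_P(1).$$
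Indeed, the $t$-th term is at most $C\varrho^tR_1(1+Y_t)(1+R_t)$, whose mean is $O(\varrho^t)$ because $p>3$.

The next lemma combines truncation with an exponential supermartingale, as in Freedman (1975).

**Lemma 6.2.** *Consider polynomially many (in $m$) sequences $(g_t)$, where each $g_t$ is an $\mathcal F_{t-1}$-measurable $G$-Lipschitz function on $\mathbb N_0$. W.h.p., for all these sequences and all $W\in\mathcal W_m$,*
$$\sum_{t\in W}(1+Y_t+R_t)\le C|W|,\qquad\Big|\sum_{t\in W}\big(g_t(Y_t)-\mathbb E(g_t(Y_t)\mid\mathcal F_{t-1})\big)\Big|\le C\delta_m|W|.$$

**Proof.** We may assume that $g_t(0)=0$. Put $V_t=g_t(Y_t)\mathbf 1_{\{Y_t\le H\}}$ and $x=\delta_m/(G^2H)$. Then $|xV_t|\le1$, and $\mathbb E(V_t^2\mid\mathcal F_{t-1})\le G^2H\lambda_t$ because $Y_t\ge0$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\Big(x\sum_{t\in W}\big(V_t-\mathbb E(V_t\mid\mathcal F_{t-1})-\delta_m\lambda_t\big)\Big)\le1.$$
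The sum in the exponent thus exceeds $\delta_m|W|$ with probability at most $\exp(-m^{(\rho-\rho')/3}/G^2)$. This allows a union bound over windows, sequences and signs.

The total truncation error over $t\le n$, including the conditional expectations, has mean at most $CGmH^{1-p}=o(GH)=o(\delta_mm^\rho)$. So w.h.p. each centred sum in the statement is at most $\delta_m\sum_W\lambda_t+2\delta_m|W|$ in absolute value.

Apply this to $g_t(y)=y$. For $W=T_{\ell,k}$ we also have
$$\sum_W\lambda_t\le C|W|+\bar\alpha\sum_WY_t+CR_\ell,\qquad\sum_WR_t\le C\sum_WY_t+CR_\ell.$$
Since $\bar\alpha<1$ and $R_\ell\le H\le|W|$, the first claim follows. It gives $\sum_W\lambda_t\le C|W|$, and hence the second claim. $\square$

Call a window **$\kappa$-active** if $\sum_{t\in W}|Y_t-\lambda_t|\ge\kappa|W|$. We show that such a window is informative in every direction. This is a windowwise $L^1$ form of the excitation of an autoregression by its own noise (compare Lai and Wei, 1982).

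**Lemma 6.3.** *For each $\kappa>0$ there is $c>0$ such that, w.h.p., every $\kappa$-active $W\in\mathcal W_m$ satisfies*
$$\sum_{t\in W}|\lambda_t(\theta)-\lambda_t(\theta_1^*)|\ge c\,|W|\,\|\theta-\theta_1^*\|\qquad\text{for all }\theta\in\Theta.$$

**Proof.** For $z=(z_k)_{k\ge0}$, put $\|z\|_*=\sup_k\varrho^{-k}|z_k|$ and $\Lambda_t(z)=z_0+\sum_{k\ge1}z_kY_{t-k}$. The map $\theta\mapsto a(\theta)=(a_k(\theta))_{k\ge0}$ is continuously differentiable in this norm. The quotients $(a(\theta)-a(\theta_1^*))/\|\theta-\theta_1^*\|$ therefore have a compact closure $\mathcal K$. By Assumption I, $0\notin\mathcal K$.

By Lemma 6.2, $\sum_W|\Lambda_t(z)-\Lambda_t(z')|\le C\|z-z'\|_*|W|$. By a finite cover of $\mathcal K$, it suffices to prove $\sum_W|\Lambda_t(z)|\ge c(z)|W|$ for each fixed $z\ne0$.

This is clear if $z_k=0$ for all $k\ge1$. Otherwise, let $j\ge1$ be the first index with $z_j\ne0$. Then $\Lambda_{t+j}(z)=z_j(Y_t-x_t)$, where $x_t$ is $\mathcal F_{t-1}$-measurable.

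The function $g_t(y)=2|y-x_t|-|y-\lambda_t|$ is 3-Lipschitz. Also, $\mathbb E(g_t(Y_t)\mid\mathcal F_{t-1})\ge0$, because $|\lambda_t-x_t|\le\mathbb E(|Y_t-x_t|\mid\mathcal F_{t-1})$. Lemma 6.2 gives
$$2\sum_W|Y_t-x_t|\ge\sum_W|Y_t-\lambda_t|-C\delta_m|W|\ge(\kappa-C\delta_m)|W|.$$
Shifting $W$ by $j$ changes $\sum_W|\Lambda_t(z)|$ by $O(H)=o(|W|)$. So we may take $c(z)=|z_j|\kappa/3$. $\square$

Define
$$M_W(\theta)=\sum_{t\in W}(Y_t-\lambda_t)h_t(\theta),\qquad S(W)=\partial M_W(\theta_1^*),\qquad\Delta(W)=\sum_{t\in W}|\lambda_t-\lambda_t(\theta_1^*)|\,\|\partial h_t\|_\Theta.$$
If there is no change, then $\Delta(W)=0$.

**Lemma 6.4.** *W.h.p., $\|\partial^jM_W\|_\Theta\le C\delta_m|W|$ for $j=0,1,2$ and all $W\in\mathcal W_m$. For each $\kappa>0$, w.h.p., every $\kappa$-active $W\in\mathcal W_m$ satisfies*
$$|W|\,\|\widehat\theta(W)-\theta_1^*\|\le C_\kappa\big(\|S(W)\|+\Delta(W)+\Xi\big).\tag{6.10}$$

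**Proof.** Apply Lemma 6.2 to the entries of $g_t(y)=y\,\partial^jh_t(\theta)\mathbf 1_{\{R_t\le H\}}$, with $\theta$ in a $1/m$-net of $\Theta$. These functions are $G$-Lipschitz by (6.9). The error off the net is at most $CG|W|/m$. This proves the first claim.

By (6.1), the Cauchy–Schwarz inequality and Lemma 6.2, for all $\theta,\theta'\in\Theta$,
$$L(W,\theta)-L(W,\theta')\le\sum_W(Y_t-\lambda_t(\theta'))(h_t(\theta)-h_t(\theta'))-\frac{\big(\sum_W|\lambda_t(\theta)-\lambda_t(\theta')|\big)^2}{C|W|}.\tag{6.11}$$
Take $\theta'=\theta_1^*$, expand $M_W$ to second order, and use Lemma 6.3. This gives
$$\widehat L(W,\theta)-\widehat L(W,\theta_1^*)\le\big(\|S(W)\|+\Delta(W)+\Xi\big)\|\theta-\theta_1^*\|-(c-C\delta_m)|W|\,\|\theta-\theta_1^*\|^2.$$
The left side is non-negative at $\theta=\widehat\theta(W)$, and (6.10) follows. $\square$

It remains to find active windows. Suppose that $\lambda_t=\lambda_t(\theta)$ throughout $W=T_{\ell,k}$, and write $\mu=\mu(\theta)$. Since $\lambda_t-\mu=\sum_{j\ge1}a_j(\theta)(Y_{t-j}-\mu)$,
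$$\sum_W|Y_t-\lambda_t|\ge(1-\bar\alpha)\sum_W|Y_t-\mu|-C(1+R_\ell).\tag{6.12}$$
A regular process is not constant, by (A4). So (6.12) and the ergodic theorem give the following facts, each w.h.p. and for some $\kappa>0$.

- **(F1)** With no change and $\mu(\theta_1^*)\notin\mathbb N$, every window in $\mathcal W_m$ is $\kappa$-active, because $|Y_t-\mu|\ge\operatorname{dist}(\mu,\mathbb Z)>0$.
- **(F2)** With no change and fixed $\varepsilon>0$, every window in $T_{1,n}$ of length at least $\varepsilon m$ is $\kappa$-active.
- **(F3)** Under a change, $T_{k^*+1,k^*+d_m}$ is $\kappa$-active for any given sequence with $m^\rho\le d_m=o(m)$.

#### 6.2.1 Proof of Theorem 4.1

*(i) Long windows.* This first step holds for every regular process. The summands of $S$ are stationary ergodic martingale differences with covariance $I$. By Billingsley (1968, Theorem 23.1),
$$m^{-1/2}I^{-1/2}S(T_{1,[mt]})\Longrightarrow B_d(t)\tag{6.13}$$
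as processes on compact intervals.

Fix a small $\varepsilon>0$. By (F2) and (6.10), $\widehat\theta(W)-\theta_1^*=O_P(m^{-1/2})$ uniformly over $|W|\ge\varepsilon m$. These estimators are therefore interior critical points w.h.p.

By (A5) and the ergodic theorem, $|W|^{-1}\partial^2L(W,\theta)\to-J$, uniformly over these windows and over shrinking neighbourhoods of $\theta_1^*$. Taylor's formula gives $|W|J(\widehat\theta(W)-\theta_1^*)=S(W)+o_P(\sqrt m)$ uniformly. This includes $W=T_{1,m}$. Hence, uniformly over $k-\ell\ge\varepsilon m$,
$$\widehat D_{k,\ell}=\frac{\sqrt m}{k}\Big\|I^{-1/2}\Big(S(T_{\ell,k})-\frac{k-\ell}{m}S(T_{1,m})\Big)\Big\|+o_P(1).\tag{6.14}$$
By (6.13), the maximum over these windows converges to the supremum in (4.2) restricted to $t-s\ge\varepsilon$.

*Short windows.* We claim that, for some $\rho\in(1/p,1/2)$ and $\kappa>0$, all windows in $\mathcal W_m$ are $\kappa$-active w.h.p. For a non-integer mean this is (F1).

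In the mixing case we use a result of Yokoyama (1980). If a bounded centred stationary sequence has strong mixing coefficients $\alpha_Y(j)$ with $\sum_jj^{q/2-1}\alpha_Y(j)<\infty$ for some $q>2$, then its sum of $N$ terms has $q$-th absolute moment $O(N^{q/2})$.

Take $2<q<2\nu$ and $\pi=\mathbb P(Y_0\ne\mu(\theta_1^*))>0$. Split $T_{1,n}$ into blocks of length $N=[m^\rho/4]$. The probability that some complete block has fewer than $\pi N/2$ values different from $\mu(\theta_1^*)$ is $O(mN^{-1-q/2})$. This tends to zero for $\rho$ close enough to $1/2$. Complete blocks cover at least half of each window in $\mathcal W_m$, so (6.12) proves the claim.

Windows shorter than $m^\rho$ contribute $O_P(m^{\rho-1/2})=o_P(1)$, since $\Theta$ is bounded. For $m^\rho\le|T_{\ell,k}|\le\varepsilon m+1$, (6.10) gives
$$\widehat D_{k,\ell}\le Cm^{-1/2}\big(\|S(T_{\ell,k})\|+\Xi\big)+C\varepsilon\sqrt m\,\|\widehat\theta(T_{1,m})-\theta_1^*\|,$$
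with $C$ independent of $\varepsilon$. By (6.13) and (2.1), the maximum of the right side tends to zero in probability as $m\to\infty$ and then $\varepsilon\to0$. Since $1/b$ is bounded, (4.2) follows.

*(ii)* Choose $1/2<\rho<1/(1+\nu)$. Take the process of Theorem 3.1 with $X\equiv\mu(\theta_1^*)$, $N_m=[m^\rho]$ and the law (6.5). By (6.6), $\widehat V_m\to\infty$ in probability. It remains to bound the mixing coefficients.

The past $(Y_t)_{t\le0}$ is a function of $(U_t,Z_t)_{t\le0}$ and of $Q\cap(-\infty,0]$. Replacing $\zeta_s$ by zero for all $s>j$ changes this set with probability at most $\sum_{s>j}\mathbb P(\zeta_0\ge s)=O(j^{-\nu})$. So, outside an event of this probability, the past equals a function of the inputs with indices at most $j$.

Next, restart the recursion at time $j+1$ from a zero past. The restarted process depends only on inputs with indices above $j$. By Lemma 6.1(ii), it agrees with $Y$ at all times $t\ge2j$, outside an event of geometrically small probability.

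The two approximations are independent. Hence the mixing coefficient at lag $2j$ is $O(j^{-\nu})$. $\blacksquare$

#### 6.2.2 Proof of Theorem 4.2

*(i)* Suppose there is no change. By (F1) and Lemma 6.4,
$$\max_{W\in\mathcal W_m}\|\widehat\theta(W)-\theta_1^*\|=O_P(\delta_m)=o_P(1/\log m).$$
By (2.1), w.h.p. there is no alarm. Under a change, the same holds up to time $k^*$.

Under a change, take $W=T_{k^*+1,k^*+N_m+1}$. By (F3) and Lemma 6.3, $\sum_W|\lambda_t(\theta_2^*)-\lambda_t(\theta_1^*)|\ge c|W|$. By Lemma 6.2, there is then $r>0$ such that $\sum_W|\lambda_t(\theta_2^*)-\lambda_t(\theta)|\ge c|W|/2$ whenever $\|\theta-\theta_1^*\|\le r$. For all such $\theta$, (6.11) with $\theta'=\theta_2^*$ and Lemma 6.4 give, w.h.p.,
$$\widehat L(W,\theta)-\widehat L(W,\theta_2^*)\le2\Xi+C\delta_m|W|-c|W|<0.$$
Hence $\|\widehat\theta(W)-\theta_1^*\|>r$. The detector on $W$ is then at least $cN_m/\sqrt m$, which exceeds $b_m(N_m)$ for large $m$.

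*(ii)* Take $\varepsilon_0$ and $\varepsilon$ from the proof of Theorem 3.3. By (6.8), only windows with $k-\ell>\varepsilon_0m$ matter.

We first show that there is $b_0>0$ such that, for large $m$, $b_m(N)\ge b_0$ whenever $\varepsilon_0m<N\le n-m+v_m$. Otherwise, along a subsequence, $b_m(N_m)\to0$ and $N_m/m\to x\in[\varepsilon_0,T-1]$. With no change, (6.14) gives
$$\widehat D_{n,n-N_m}\xrightarrow{\ \mathcal D\ }T^{-1}\|B_d(T)-B_d(T-x)-xB_d(1)\|.$$
This limit is positive a.s., which contradicts validity.

Now consider the binomial change and the long windows $W$ ending by time $k^*+d_m$. They are all active w.h.p., by (F2) applied to their parts before $k^*$. Since the counts are bounded,
$$\Delta(W)\le Cd_m,\qquad\|S(W)\|\le2\max_{j\le k^*}\|S(T_{1,j})\|+Cd_m.$$
Applying (6.10) to these windows and to $T_{1,m}$ gives, uniformly,
$$\widehat D_{k,\ell}\le Cm^{-1/2}\max_{j\le k^*}\|S(T_{1,j})\|+o_P(1).$$
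Brownian motion stays in any given ball around zero on $[0,T^*]$ with positive probability. By (6.13), the probability that the right side is below $b_0$ has a positive lower limit.

*(iii)* The level follows from (6.13) and (6.14), which hold for every regular process.

For the delay, it suffices to show that $\mathbb P(\tau(m)>k^*+d_m)\to0$ whenever $d_m/\sqrt m\to\infty$ and $d_m=o(m)$. Take $\rho<1/2$ and $W=T_{m,k^*+d_m}$. If this window raises no alarm, then $\widehat\theta(W)-\theta_1^*=O_P(m^{-1/2})$, so $\widehat\theta(W)$ is a critical point w.h.p.

For $d_\beta=0$, we have $\widehat L=L$ on $W$ for large $m$, the gradient $\partial h_t$ is bounded, and $\|\partial^2\ell_t\|_\Theta\le CY_t$. On the event of no alarm, it follows that $\partial L(W,\theta_1^*)=O_P(\sqrt m)$.

On the other hand, since $\lambda_t(\theta)$ is linear in $\theta$,
$$(\theta_2^*-\theta_1^*)'\partial L(W,\theta_1^*)=(\theta_2^*-\theta_1^*)'S(W)+\sum_{t=k^*+1}^{k^*+d_m}\frac{(\lambda_t(\theta_2^*)-\lambda_t(\theta_1^*))^2}{\lambda_t(\theta_1^*)}.$$
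The first term is a sum of martingale differences with bounded second moments, so it is $O_P(\sqrt m)$. The second is at least $cd_m$ w.h.p., by (F3), Lemmas 6.2 and 6.3, and the Cauchy–Schwarz inequality. Since $d_m/\sqrt m\to\infty$, the probability of no alarm tends to zero. $\blacksquare$
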